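\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Setting}{Setting}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
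\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{Optimal cooling of Boltzmann exploration\\ for linear bandits with convex action sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Boltzmann exploration fits the unknown cost by least squares and samples actions from the Gibbs measure of the fit, without any estimate of uncertainty. With finitely many actions, a polynomially decaying temperature is known to cause linear expected regret. We show that the method is nevertheless minimax optimal, up to logarithmic factors, for linear bandits on convex bodies in $\sR^d$, when entropy is taken relative to Lebesgue measure. No curvature is assumed. With refitting at doubling times and a deterministic temperature of order $m^{-1/2}$ in round $m$, up to logarithms, the expected regret is $\tO(d\sqrt N)$ for every horizon $N$. With high probability, the action of every round $m$ is also $\tO(d/\sqrt m)$-optimal. If $N$ is known, $\lceil\log_2\log_2N\rceil$ batches suffice for $\tO(d\sqrt N)$ regret. The last two guarantees improve the known polynomial-time bounds by a factor $\sqrt d$. Refitting on all data after each round gives regret $\tO(d^{3/2}\sqrt N)$, and the exponent $1/2$ of the schedule is then critical. With random contexts and a general regression class, a temperature proportional to $\sqrt N/m$ gives square-root regret, while no monotone horizon-free schedule improves on $N^{2/3}$.

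\medskip
\noindent\textbf{Key words.}
Boltzmann exploration, linear bandits, entropy regularisation, cooling schedule, log-concave measures, last-iterate guarantee, regret analysis

\medskip
\noindent\textbf{AMS subject classifications.}
62L05, 68Q32, 52A23, 94A17

\section{Introduction}

An agent who learns from its own decisions must sometimes take actions that it believes to be suboptimal. Most algorithms with optimal guarantees select these actions through an explicit measure of uncertainty, such as a confidence set, a posterior or an experimental design \cite{LS20}. Practice often relies on a simpler rule: estimate the cost $\hat f$, and draw the action $a$ with probability proportional to $\exp(-\hat f(a)/\varrho)$. This is \emph{Boltzmann exploration} \cite{SB18}. Its continuous-action form underlies maximum-entropy reinforcement learning \cite{HZAL18,WZZ20}. Its only parameter is the temperature $\varrho$, which is the weight of an entropy regulariser.

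\paragraph{Boltzmann exploration and its temperature.}
Cesa-Bianchi, Gentile, Lugosi and Neu \cite{CGLN17} asked whether this rule explores in a meaningful way, and how its temperature should be tuned. For finitely many arms their answer is largely negative. In particular, a polynomially decaying temperature produces linear expected regret on a two-armed problem (see Theorem 1 of \cite{CGLN17} and its proof).

Szpruch, Treetanthiploet and Zhang \cite{STZ24} reached a positive conclusion for continuous-time linear-quadratic control. They regularise by entropy relative to Lebesgue measure, and observe that the temperature determines both the cost of the resulting policy and the information that it collects. Balancing the two leads to the schedule $\varrho_m\propto m^{-1/2}\ln(m+1)$ and to square-root regret. Their argument uses a strongly convex quadratic cost of control. This makes the policy Gaussian with variance of order $\varrho$, and makes the loss quadratic in the parameter error.

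Both properties fail for linear bandits. On a polytope the variance of the policy can be of order $\varrho^2$, and a small parameter error can move the greedy action to a distant vertex. We know of no square-root regret bound for Boltzmann exploration in this model. The questions of \cite{CGLN17} take the following form here: A) Does some deterministic schedule give square-root regret on every convex action set? B) Can the method reach the minimax rate $d\sqrt N$, including its dependence on the dimension?

\paragraph{Main Contributions.}
We answer both questions affirmatively, up to logarithmic factors.
\begin{itemize}
\item We show that a Gibbs policy collects the information needed to correct its own decisions, even when it reveals little about the parameter. If a new estimate is accurate to within a fraction of the temperature under the current policy, then a suitable decision error contracts by a constant factor (Theorem \ref{thm:contraction}). This holds on every convex body, however wrong the current policy is.

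\item With refitting on all data after each round, the expected regret is $\mathcal O(d^{3/2}\sqrt{N\ln N})$ for every $N\ge2$ (Theorem \ref{thm:sequential}). With refitting on batches, it is $\tO(d\sqrt N)$. In the latter case, with high probability, the suboptimality of the $m$-th action is $\tO(d/\sqrt m)$ for all $m$ simultaneously. For a known horizon, $\lceil\log_2\log_2N\rceil$ batches give regret $\tO(d\sqrt N)$ (Theorem \ref{thm:batch} and Corollary \ref{cor:batch}).

\item We identify the limits of cooling when the estimate is refitted after each round. Square-summable temperatures lead to linear regret. Random contexts call for a different schedule: $\varrho_m\propto\sqrt N/m$ gives square-root regret for general regression classes, whereas monotone horizon-free schedules cannot improve on $N^{2/3}$ (Theorems \ref{thm:context} and \ref{thm:lower}).
\end{itemize}

\paragraph{Related works.}
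Positive results on Boltzmann exploration with finitely many arms use arm-dependent perturbations or knowledge of the gap \cite{CGLN17}, forced exploration \cite{GKSW19}, or a prior with many nearly optimal arms \cite{OB26}.

For linear bandits, the rate $\tO(d\sqrt N)$ is attained by optimism \cite{APS11} and by elimination with optimal designs \cite{LS20}. Neither is computationally efficient on general convex bodies. Thompson sampling with inflated variance has regret $\tO(d^{3/2}\sqrt N)$ \cite{AG13}, and the uninflated version attains $\tO(d\sqrt N)$ on smooth, strongly convex sets \cite{AJP25}. Efficient algorithms with expected regret $\tO(d\sqrt N)$ on general convex bodies are also known. Continuous exponential weights \cite{HK16,IHSY20} samples from Gibbs measures, but its score is a cumulative sum of importance-weighted estimates. Gopalan \cite{G27} recently obtained $\mathcal O(d\sqrt N)$, without logarithms, by Gaussian perturbations shaped by the inverse design matrix. We do not improve this bound on cumulative expected regret. We show that Boltzmann exploration matches it up to logarithms.

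For two stronger criteria, our bounds improve on all efficient algorithms that we know of. Liu, Li, Wang and Yang \cite{LLWY24} introduced the \emph{uniform last-iterate} guarantee, which bounds the suboptimality of every action on a single event of high probability. Their oracle-efficient algorithm achieves $\tO(d^{3/2}/\sqrt m)$. Hanna, Yang and Fragouli \cite{HYF23} gave an oracle-efficient algorithm with $\mathcal O(\log\log N)$ batches and regret $\tO(d^{3/2}\sqrt N)$. For a fixed convex action set, Corollary \ref{cor:batch} removes the extra $\sqrt d$ from both bounds.

Several tools are borrowed. The cost bound for Gibbs measures goes back to Kalai and Vempala \cite{KV06}. Two-sided comparisons of true and estimated gaps are used in \cite{SX22}, and a related quantity appears in \cite{G27}. Refitting on fresh batches is standard in elimination algorithms and is also used in \cite{G27}. Gaussian widths were used for bandit experimental design in \cite{KJKJ20}. We bound the relevant width by a theorem of E.~Milman \cite{M15}.

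\paragraph{Organisation of the paper:}
Section \ref{sec:main} describes the model and states all results. Section \ref{sec:geometry} proves the properties of a single Gibbs policy, and Section \ref{sec:regret} proves the regret bounds. A standard regression lemma is proved in Appendix \ref{sec:appendix}.

\paragraph{Notation:}
A convex body is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\succeq$ for the order of symmetric matrices, and $a\wedge b=\min(a,b)$. The letter $C$ denotes a universal constant whose value may change between occurrences. The symbol $\tO$ hides powers of logarithms of the dimension, the number of rounds and the inverse failure probability. All minimisers are selected measurably.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Linear bandits with stochastic policies}

Let $K\subset\sR^d$ be the action set. For $\theta\in\sR^d$ and $a\in K$, define the cost and the gap
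\[
f_\theta(a)=\ip\theta a+R(a),\qquad \Delta_\theta(a)=f_\theta(a)-\min_Kf_\theta ,
\]
where $R$ is a known function. The usual linear bandit is the case $R=0$. We allow a convex $R$ because the Hamiltonians of control-affine problems have this form. Put
\[
\Theta=\Big\{\theta\in\sR^d:\max_{a\in K}|\ip\theta a|\le1\Big\},\qquad \osc(\theta)=\max_{a,b\in K}\ip\theta{a-b}.
\]

\begin{Assumption}\label{h:model}
$K$ is a convex body, $R:K\to[0,1]$ is continuous and convex, and the unknown parameter $\theta^\star$ belongs to $\Theta$.
\end{Assumption}

In round $m$ the agent chooses a probability measure on $K$ from its past observations. It draws an action $A_m$ from this measure using a random seed $U_m$, and observes
\[
Y_m=\ip{\theta^\star}{A_m}+\eps_m .
\]
Let $\cF_m=\sigma(U_n,\eps_n:n\le m)$.

\begin{Assumption}\label{h:noise}
The seeds are i.i.d.\ and uniform on $[0,1]$. For each $m$, the family $(U_n)_{n>m}$ is independent of $\cF_m$, and $\sE[e^{\lambda\eps_m}\mid\cF_{m-1}\vee\sigma(U_m)]\le e^{\lambda^2/2}$ for all $\lambda\in\sR$.
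\end{Assumption}

We write $\Delta^\star=\Delta_{\theta^\star}$ and $\Reg(N)=\sum_{m=1}^N\Delta^\star(A_m)$. For $N\ge d^2$, every algorithm has $\sE[\Reg(N)]\ge d\sqrt N/C$ on some instance with $K=[-1,1]^d$ and $R=0$ that satisfies these assumptions \cite[Theorem 24.1]{LS20}.

\subsection{Policy construction via entropy regularisation}

Given an estimate $\theta$ and a temperature $\varrho>0$, minimise $\int_K(f_\theta+\varrho\ln\varphi)\varphi\,\dd a$ over probability densities $\varphi$ on $K$. The minimiser is the \emph{Gibbs policy}
\begin{equation}\label{eq:gibbs}
\nu^\theta_\varrho(\dd a)=\frac1Z\,e^{-\Delta_\theta(a)/\varrho}\,\mathbf 1_K(a)\,\dd a,\qquad Z=\int_Ke^{-\Delta_\theta(a)/\varrho}\,\dd a .
\end{equation}
It is log-concave. As in \cite{STZ24}, its exploration cost is at most linear in the temperature.

\begin{Lemma}\label{lem:cost}
Suppose (H.\ref{h:model}) holds, and let $A\sim\nu^\theta_\varrho$. Then $\sE[\Delta_\theta(A)]\le d\varrho$, and $\sP\big(\Delta_\theta(A)>2\varrho(d+u)\big)\le e^{-u}$ for all $u\ge0$.
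\end{Lemma}

The information that the policy collects need not be linear in the temperature.

\begin{Example}\label{ex:interval}
Let $K=[0,1]$, $R=0$, $\theta=1$ and $\varrho\le1$. Then $\nu_\varrho^\theta$ is a truncated exponential law, with second moment of order $\varrho^2$. This is much more than the value of order $e^{-1/\varrho}$ given by softmax over the two actions $\{0,1\}$. It is much less than the variance of order $\varrho$ in \cite{STZ24}. Along the schedule $m^{-1/2}\ln(m+1)$, the second moments of $N$ rounds add up to only $\mathcal O(\ln^3N)$.
\end{Example}

\subsection{Exploration by a Gibbs policy}

In view of Example \ref{ex:interval}, we do not try to bound $|\theta-\theta^\star|$. We only ask that large gaps be known within a factor of two.

\begin{Definition}\label{def:error}
The \emph{decision error} $r(\theta)$ of $\theta\in\sR^d$ is the smallest $r\ge0$ such that
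\[
\Delta_\theta(a)\le2\Delta^\star(a)+r\quad\text{and}\quad\Delta^\star(a)\le2\Delta_\theta(a)+r\qquad\text{for all }a\in K .
\]
For a probability measure $\nu$ on $K$ with mean $\mu$, and for $p\ge1$ and $v\in\sR^d$, let
\[
\|v\|_{\nu,p}=\Big(\int_K|\ip v{a-\mu}|^p\,\nu(\dd a)\Big)^{1/p}.
\]
\end{Definition}

The number $\min_Kf_\theta-\min_Kf_{\theta^\star}$ lies between the minimum and the maximum of $\ip{\theta-\theta^\star}\cdot$ on $K$. Hence $|\Delta_\theta-\Delta^\star|\le\osc(\theta-\theta^\star)$. Together with Lemma \ref{lem:cost}, this gives
\begin{equation}\label{eq:basic}
r(\theta)\le\osc(\theta-\theta^\star),\qquad\int_K\Delta^\star\,\dd\nu^\theta_\varrho\le2d\varrho+r(\theta).
\end{equation}
It therefore suffices to keep $r(\theta)/(d\varrho)$ bounded.

The next lemma extrapolates an error measured under a Gibbs policy to every action. The loss is only linear in the estimated gap of that action, although the density there is exponentially small.

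\begin{Lemma}\label{lem:cover}
Suppose (H.\ref{h:model}) holds. Let $\nu=\nu^\theta_\varrho$ have mean $\mu$. Then for all $p\in[1,d]$, $v\in\sR^d$ and $a\in K$,
\[
|\ip v{a-\mu}|\le\frac{e\,\|v\|_{\nu,p}}{p\varrho}\,\big(2d\varrho+\Delta_\theta(a)\big).
\]
\end{Lemma}

All our upper bounds rest on the following consequence.

\begin{Theorem}\label{thm:contraction}
Suppose (H.\ref{h:model}) holds. Let $\theta,\theta'\in\sR^d$, $0<\varrho'\le\varrho$ and $\nu=\nu^\theta_\varrho$. If
\begin{equation}\label{eq:accuracy}
\|\theta'-\theta^\star\|_{\nu,p}\le\frac{p\varrho'}{16e}\qquad\text{for some }p\in[1,d],
\end{equation}
then
\[
\frac{r(\theta')}{d\varrho'}\le\frac14\cdot\frac{r(\theta)}{d\varrho}+\frac12 .
\]
\end{Theorem}

Lemmas \ref{lem:cost} and \ref{lem:cover} and Theorem \ref{thm:contraction} are proved in Section \ref{sec:geometry}.

\begin{Remark}
Lemma \ref{lem:cover} interpolates between two known types of estimate. For $p=2$ and $R=0$ it is, up to constants, a self-concordance property of the entropic barrier \cite{BE15}. For $p=d$ it is a form of the comparison between level sets and centroid bodies of a log-concave measure (see \cite{BGVV14}). Our proof shrinks the measure towards a point, a device familiar from the kernels of \cite{BLE17}.
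\end{Remark}

\subsection{Tuning the temperature for optimal regret}

\paragraph{Refitting after each round.}
The first algorithm is Boltzmann exploration in its usual form.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{temperatures $(\varrho_m)_{m\in\sN}$; set $\theta_0=0$.}
\For{$m=1,2,\ldots$}{
Draw $A_m$ from $\nu_m=\nu^{\theta_{m-1}}_{\varrho_m}$ and observe $Y_m$.\;
Let $\theta_m$ minimise $\sum_{n=1}^m(Y_n-\ip\theta{A_n})^2$ over $\theta\in\Theta$.\;
}
\caption{Boltzmann exploration with sequential refitting}\label{alg:seq}
\end{algorithm}

\begin{Theorem}\label{thm:sequential}
There is a universal constant $c_0\ge1$ with the following property. Suppose (H.\ref{h:model}) and (H.\ref{h:noise}) hold. Let $(\varrho_m)_{m\in\sN}$ be deterministic and nonincreasing, with $\varrho_m\ge c_0\sqrt{d\ln(m+1)/m}$. Then Algorithm \ref{alg:seq} satisfies
\[
\sE[\Delta^\star(A_m)]\le15\,d\varrho_m\qquad\text{for all }m\in\sN .
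\]
In particular, the smallest such schedule gives $\sE[\Reg(N)]\le Cd^{3/2}\sqrt{N\ln(N+1)}$ for all $N\in\sN$.
\end{Theorem}

\paragraph{Refitting on batches.}
The second algorithm keeps the sampling rule, but refits only at the end of a batch and only on that batch. The design is then fixed before the noise is drawn. This allows a temperature that is lower by a factor $\sqrt d$, up to logarithms.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{batch lengths $(n_j)_{j\ge1}$ and temperatures $(\varrho_j)_{j\ge1}$; set $\theta_0=0$.}
\For{$j=1,2,\ldots$}{
For $n_j$ rounds, draw actions independently from $\nu_j=\nu^{\theta_{j-1}}_{\varrho_j}$.\;
Let $\hat\theta_j\in\sR^d$ be an ordinary least-squares estimate from these $n_j$ rounds.\;
Set $\theta_j=\hat\theta_j$ if $\osc(\hat\theta_j)\le3$, and $\theta_j=0$ otherwise.\;
}
\caption{Boltzmann exploration with batched refitting}\label{alg:batch}
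\end{algorithm}

\begin{Theorem}\label{thm:batch}
There is a universal constant $c_0\ge1$ with the following property. Suppose (H.\ref{h:model}) and (H.\ref{h:noise}) hold. Let $\delta\in(0,1/2]$, let $1=n_0<n_1<n_2<\cdots$ be integers, and set
\begin{equation}\label{eq:schedule}
\varrho_j=c_0\frac{\ell(n_{j-1})}{\sqrt{n_{j-1}}},\qquad\text{where}\quad\ell(n)=\ln^2(1+d)+\sqrt{\ln(2n/\delta)}.
\end{equation}
Let $j(m)$ be the batch that contains round $m$. Then Algorithm \ref{alg:batch} satisfies:
\begin{enumerate}[(1)]
\item $\sE[\Delta^\star(A_m)]\le7d\varrho_{j(m)}$ for all $m$;
\item with probability at least $1-\delta$, $\ \Delta^\star(A_m)\le\big(9d+8\ln(2m/\delta)\big)\varrho_{j(m)}$ for all $m$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:batch}
In the setting of Theorem \ref{thm:batch}, the following hold.
\begin{enumerate}[(1)]
\item Let $n_j=2^j$. Then $\sE[\Reg(N)]\le Cd\,\ell(N)\sqrt N$ for all $N\in\sN$. Moreover, with probability at least $1-\delta$,
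\[
\Delta^\star(A_m)\le C\,\frac{\big(d+\ln(2m/\delta)\big)\,\ell(m)}{\sqrt m}\qquad\text{for all }m\in\sN.
\]
\item Given $N\ge4$, let $J=\lceil\log_2\log_2N\rceil$ and $n_j=\lceil2N^{1-2^{-j}}\rceil$ for $1\le j\le J$. Then $J$ batches cover $N$ rounds, and $\sE[\Reg(N)]\le CJd\,\ell(N)\sqrt N$. With probability at least $1-\delta$, $\ \Reg(N)\le CJ\big(d+\ln(2N/\delta)\big)\ell(N)\sqrt N$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
Take $n_j=2^j$ and $\delta=1/2$. The schedule is then independent of $K$ and of the horizon, and the expected regret is $\mathcal O\big(d\sqrt N(\ln^2(1+d)+\sqrt{\ln N})\big)$. This answers Question B. A bound of this kind requires recovery from misleading early observations, which is what fails in \cite{CGLN17}. Theorem \ref{thm:contraction} provides the recovery, since it puts no restriction on $r(\theta)$.
\end{Remark}

\paragraph{Random contexts.}
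Algorithm \ref{alg:seq} extends to the following model.

\begin{Setting}\label{set:context}
Before round $m$ the agent sees a context $X_m$. The contexts are i.i.d.\ with an unknown law $D$ and are independent of the seeds. Assumption (H.\ref{h:noise}) holds with $(X_n,U_n)$ in place of $U_n$ in the filtration, the independence condition and the conditioning.

The set $K(x)$, the function $R(x,\cdot)$ and the parameter $g^\star(x)$ depend measurably on the context $x$, and $Y_m=\ip{g^\star(X_m)}{A_m}+\eps_m$. The map $g^\star$ belongs to a known class $\cG$. For each $x$ and each $g\in\cG$, the triple $(K(x),R(x,\cdot),g(x))$ satisfies (H.\ref{h:model}). We denote by $\cN(\eta)$ the least size of an $\eta$-net of $\cG$, with points in $\cG$, for the distance $\sup_x\max_{a\in K(x)}|\ip{g(x)-g'(x)}a|$. We assume that it is finite.

Algorithm \ref{alg:seq} starts from some $g_0\in\cG$. It draws $A_m$ from $\nu_m(X_m)$, where $\nu_m(x)$ is the Gibbs policy of context $x$ with parameter $g_{m-1}(x)$ and temperature $\varrho_m$. It then takes a minimiser $g_m$ of $\sum_{n\le m}(Y_n-\ip{g(X_n)}{A_n})^2$ over $\cG$, which we assume to exist.
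\end{Setting}

\begin{Theorem}\label{thm:context}
In Setting \ref{set:context}, fix $N\in\sN$ and let $\Lambda=1+\ln\cN(1/N)$. With $\varrho_m=\sqrt{\Lambda N}/m$, Algorithm \ref{alg:seq} satisfies
\[
\sE[\Reg(N)]\le Cd\sqrt{\Lambda N}\,\ln(eN).
\]
\end{Theorem}

For a finite class this matches, up to the logarithm, the rate of the efficient algorithm of \cite{ZFLM22}. That algorithm also allows adversarial contexts, and uses online regression, barycentric spanners and inverse gap weighting. Our schedule spends about $\sqrt{\Lambda N}/\tau$ rounds at temperatures of order $\tau$. It thus spreads over time an allocation similar to the one that inverse gap weighting \cite{FR20} makes within a round.

\paragraph{Limits of cooling.}
The powers of $m$ in Theorems \ref{thm:sequential} and \ref{thm:context} differ for a reason.

\begin{Theorem}\label{thm:lower}
Let $K=[0,1]$ and $R=0$. Let the noise be i.i.d.\ standard normal and independent of the seeds and contexts. Run Algorithm \ref{alg:seq} with a deterministic sequence $(\varrho_m)_{m\in\sN}$.
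\begin{enumerate}[(1)]
\item Without contexts and for $\theta^\star=1$, $\ \sE[\Reg(N)]\ge\frac1{4e}\sum_{m=1}^N(\varrho_m\wedge1)$.
\item Without contexts and for $\theta^\star=-1$, if $\sum_m\varrho_m^2<\infty$, then $\liminf_{N\to\infty}\sE[\Reg(N)]/N>0$.
\item Let the contexts be Bernoulli with parameter $\alpha\in(0,1]$, and let $\cG=\{x\mapsto\theta x:|\theta|\le1\}$. Let the estimate be $0$ until the context $1$ first occurs. If $(\varrho_m)_{m\in\sN}$ is nonincreasing, then
\[
\limsup_{N\to\infty}\,N^{-2/3}\sup_{\alpha,\theta^\star}\sE[\Reg(N)]>0 .
\]
\end{enumerate}
\end{Theorem}

Consider $\varrho_m=cm^{-\beta}$ on $K=[0,1]$ without contexts. For $0<\beta<1/2$ and large $c$, the worst-case expected regret has the exact order $N^{1-\beta}$. For $\beta>1/2$ it is linear, whatever the value of $c$.

\begin{proof}[Sketched proofs of Theorems \ref{thm:sequential}, \ref{thm:batch} and \ref{thm:context}]
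By \eqref{eq:basic}, the loss in a round consists of an exploration cost $2d\varrho$ and a decision error. By Theorem \ref{thm:contraction}, the second is of the order of the first as long as \eqref{eq:accuracy} holds. We therefore take the lowest temperature for which \eqref{eq:accuracy} can be verified.

After $m$ adaptive rounds, the error $\|\cdot\|_{\nu,1}$ is $\tO(\sqrt{d/m})$ under most past policies $\nu$. The choice $p=1$ gives Theorem \ref{thm:sequential}. After a batch of length $n$, the error is a sub-Gaussian vector, and a mean-width estimate shows that the much stronger norm $\|\cdot\|_{\nu,d}$ is only $\tO(d/\sqrt n)$. The choice $p=d$ gives Theorem \ref{thm:batch}. With contexts, \eqref{eq:accuracy} fails at temperature $\tau$ for a fraction of contexts that is at most proportional to $1/\tau$. A first failure at that temperature costs $\mathcal O(d\tau)$, so all dyadic scales contribute the same bound. The complete proofs are in Section \ref{sec:regret}.
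\end{proof}

\subsection{Discussions}

\paragraph{Computation.}
Let $R=0$. Suppose that $K$ is given by a membership oracle, contains a known ball of radius $r_0$, and lies in a ball of radius $r_1$. Linear optimisation and membership oracles are polynomially equivalent for such bodies, in the usual weak sense \cite{GLS88}. Each batch of Algorithm \ref{alg:batch} requires one least-squares fit and two linear optimisations. A sample from \eqref{eq:gibbs} with total variation error $\eta$ takes time polynomial in $d$, $\ln(r_1/r_0)$, $\ln(2+1/\varrho)$ and $\ln(1/\eta)$ \cite{LV06}. Take $\eta=\delta/(2m^2)$ in round $m$, and couple the approximate samples with exact ones. The two runs agree forever with probability at least $1-\delta$. The high-probability bounds of Corollary \ref{cor:batch} therefore hold for a polynomial-time implementation, with $2\delta$ in place of the failure probability $\delta$.

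\paragraph{Execution on non-convex action sets.}
Let $R=0$, and let the action set be any compact set whose convex hull $K$ has nonempty interior. A point $A_m\in K$ can be executed by playing a random admissible action with mean $A_m$. This adds a centred noise with range at most $2$. After the observations are divided by $\sqrt2$, the total noise is conditionally $1$-sub-Gaussian. The bounds on expected regret thus remain valid, and the per-round bounds apply to the mixed action.

\paragraph{Last-iterate guarantees and expected regret.}
With finitely many arms, no algorithm has both a uniform last-iterate guarantee and sublinear expected regret for all horizons; see \cite[Theorem 1]{DLB17} and \cite{LLWY24}. Corollary \ref{cor:batch}(1) shows that the two are compatible on convex bodies, with nearly optimal rates for both. The agent can keep taking informative actions whose gaps tend to zero.

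\paragraph{What is not settled.}
The minimax rate is proved for Algorithm \ref{alg:batch}. We do not know whether the extra factor $\sqrt d$ in Theorem \ref{thm:sequential} is necessary for Algorithm \ref{alg:seq}. We do not claim that the logarithmic factors, or the dependence on $d$ in Theorem \ref{thm:context}, are optimal.

\section{Proofs of Lemmas \ref{lem:cost} and \ref{lem:cover} and Theorem \ref{thm:contraction}}\label{sec:geometry}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Let $\hat a$ minimise $f_\theta$, and let $s\in(0,1)$. By convexity, $\hat a+s(K-\hat a)\subset K$ and $\Delta_\theta(\hat a+s(a-\hat a))\le s\Delta_\theta(a)$. A change of variables gives
\[
\int_Ke^{-s\Delta_\theta(a)/\varrho}\,\dd a\le\int_Ke^{-\Delta_\theta(\hat a+s(a-\hat a))/\varrho}\,\dd a\le s^{-d}Z .
\]
Thus $\sE[e^{(1-s)\Delta_\theta(A)/\varrho}]\le s^{-d}$. By Jensen's inequality, $\sE[\Delta_\theta(A)]\le d\varrho\ln(1/s)/(1-s)$, and the first claim follows as $s\uparrow1$. For $s=1/2$, Markov's inequality bounds the probability in the second claim by $2^de^{-d-u}\le e^{-u}$.
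\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Put $L=d+\Delta_\theta(a)/\varrho$ and $s=p/(p+L)$. Let $A\sim\nu$ and $B=(1-s)A+sa$. For $x\in K$, the point $y=(1-s)x+sa$ lies in $K$ and satisfies $\Delta_\theta(y)\le\Delta_\theta(x)+s\Delta_\theta(a)$. The density of $B$ at $y$ is therefore
\[
(1-s)^{-d}\,\frac{e^{-\Delta_\theta(x)/\varrho}}Z\le(1-s)^{-d}e^{s\Delta_\theta(a)/\varrho}\,\frac{e^{-\Delta_\theta(y)/\varrho}}Z .
\]
We have $(1-s)^{-d}=(1+p/L)^d\le e^{pd/L}$ and $s\Delta_\theta(a)/\varrho\le p(L-d)/L$. Hence the law of $B$ is at most $e^p\nu$. Since $\sE[B]-\mu=s(a-\mu)$,
\[
s\,|\ip v{a-\mu}|\le\big(\sE|\ip v{B-\mu}|^p\big)^{1/p}\le e\,\|v\|_{\nu,p}.
\]
Finally, $1/s=(p+L)/p\le(2d\varrho+\Delta_\theta(a))/(p\varrho)$, because $p\le d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
Let $v=\theta'-\theta^\star$, $\gamma=\varrho'/(16\varrho)\le1/16$ and $b=r(\theta)+2d\varrho$. By Lemma \ref{lem:cover}, \eqref{eq:accuracy} and Definition \ref{def:error}, for all $a\in K$,
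\begin{equation}\label{eq:extrapolation}
|\ip v{a-\mu}|\le\gamma\big(2d\varrho+\Delta_\theta(a)\big)\le\gamma\big(b+2\Delta^\star(a)\big).
\end{equation}
Let $a^\star$ minimise $f_{\theta^\star}$. Applying \eqref{eq:extrapolation} at $a$ and at $a^\star$ gives $|\ip v{a-a^\star}|\le2\gamma b+\frac12\Delta^\star(a)$. The function $\psi(a)=f_{\theta'}(a)-f_{\theta'}(a^\star)=\Delta^\star(a)+\ip v{a-a^\star}$ therefore satisfies
\[
\tfrac12\Delta^\star-2\gamma b\le\psi\le\tfrac32\Delta^\star+2\gamma b,\qquad-2\gamma b\le\min_K\psi\le0 .
\]
As $\Delta_{\theta'}=\psi-\min_K\psi$, we obtain $\frac12\Delta^\star-2\gamma b\le\Delta_{\theta'}\le\frac32\Delta^\star+4\gamma b$. Consequently
\[
r(\theta')\le4\gamma b=\frac{\varrho'}{4\varrho}\big(r(\theta)+2d\varrho\big).
\]
Dividing by $d\varrho'$ completes the proof.
\end{proof}

\section{Regret analysis for Boltzmann exploration}\label{sec:regret}

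\subsection{Analysis of the least-squares estimates}

We need one estimate for each algorithm. The first is stated in Setting \ref{set:context}. The problem without contexts is the case of a single context and $\cG=\Theta$. For $g\in\cG$, let
\[
q_n(g)=\int\!\!\int\ip{g(x)-g^\star(x)}a^2\,\nu_n(x)(\dd a)\,D(\dd x),\qquad Q_m(g)=\sum_{n=1}^mq_n(g).
\]

\begin{Lemma}\label{lem:regression}
In Setting \ref{set:context}, for all $m\in\sN$ and $u\ge0$,
\[
\sP\big(Q_m(g_m)>36+16\ln\cN(1/m)+24u\big)\le2e^{-u}.
\]
In particular, $\sE[Q_m(g_m)]\le84+16\ln\cN(1/m)$.
\end{Lemma}

Bounds of this type are standard (see \cite{ADKLS12}). A proof is given in Appendix \ref{sec:appendix}.

The second estimate uses four published results. In their statements, $u\ge1$ and $G$ is a standard Gaussian vector in $\sR^d$.
\begin{enumerate}[label=(F\arabic*)]
\item (Borell's lemma; see \cite[(1.1)]{M15}.) If $A$ has a log-concave density and $1\le p\le q$, then $(\sE|\ip xA|^q)^{1/q}\le C\frac qp(\sE|\ip xA|^p)^{1/p}$ for all $x\in\sR^d$.

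\item (Oliveira \cite[Theorem 1.1]{O16}.) Let $A_1,\ldots,A_n$ be i.i.d.\ in $\sR^d$, with finite fourth moments and $\sE\ip x{A_1}^4\le\kappa(\sE\ip x{A_1}^2)^2$ for all $x$. If $n\ge C\kappa(d+u)$, then $\sum_iA_iA_i^\top\succeq\frac n2\sE[A_1A_1^\top]$ with probability at least $1-e^{-u}$.

\item (Talagrand; see \cite[Theorems 8.5.5 and 8.6.1]{V18}.) Let $\xi$ satisfy $\sE[e^{\ip\xi x}]\le e^{|x|^2/2}$ for all $x\in\sR^d$. Let $\mathcal Z\subset\sR^d$ be bounded and contain $0$. With probability at least $1-2e^{-u}$,
\[
\sup_{z\in\mathcal Z}\ip\xi z\le C\Big(\sE\sup_{z\in\mathcal Z}\ip Gz+\sqrt u\,\sup_{z\in\mathcal Z}|z|\Big).
\]

\item (E.~Milman \cite[Theorem 1.2 and (1.3)]{M15}.) Let $W$ be a log-concave random vector in $\sR^d$ with mean zero and identity covariance. Let $\mathcal Z$ be its $L_d$-centroid body, defined by $\sup_{z\in\mathcal Z}\ip xz=(\sE|\ip xW|^d)^{1/d}$ for all $x$. The mean of this support function over the unit sphere is at most $C\sqrt d\ln^2(1+d)$. Hence $\sE\sup_{z\in\mathcal Z}\ip Gz\le Cd\ln^2(1+d)$.
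\end{enumerate}

\begin{Proposition}\label{prop:batch}
There is a universal constant $C_1$ with the following property. Suppose (H.\ref{h:model}) and (H.\ref{h:noise}) hold, and consider batch $j$ of Algorithm \ref{alg:batch}. If $u\ge1$ and $n_j\ge C_1(d+u)$, then with probability at least $1-e^{-u}$,
\[
\|\hat\theta_j-\theta^\star\|_{\nu_j,d}\le C_1d\,\frac{\ln^2(1+d)+\sqrt u}{\sqrt{n_j}} .
\]
\end{Proposition}

\begin{proof}
Let the batch consist of the rounds $m_0<m\le m_0+n_j$. All sums below run over these rounds. We condition on $\cF_{m_0}$, so that the actions are i.i.d.\ with the log-concave law $\nu_j$. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $\nu_j$. The matrix $\Sigma$ is invertible because $\nu_j$ has a density.

Put $V=\sum_mA_mA_m^\top$. By (F1) and (F2), if $n_j\ge C(d+u)$, then with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:design}
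V\succeq\frac{n_j}2(\Sigma+\mu\mu^\top)\succeq\frac{n_j}2\Sigma .
\end{equation}
On this event, $v\coloneqq\hat\theta_j-\theta^\star=V^{-1}\sum_mA_m\eps_m$.

Let $\cU=\sigma(U_n:n\in\sN)$. The actions of the batch are $\cF_{m_0}\vee\cU$-measurable. Since $(U_n)_{n>m}$ is independent of $\cF_m$, (H.\ref{h:noise}) gives $\sE[e^{\lambda\eps_m}\mid\cF_{m-1}\vee\cU]\le e^{\lambda^2/2}$. Set $\xi=\sqrt{n_j/2}\,\Sigma^{1/2}v$. By successive conditioning, on the event \eqref{eq:design},
\[
\sE\big[e^{\ip\xi x}\mid\cF_{m_0}\vee\cU\big]\le\exp\Big(\frac{n_j}4\,x^\top\Sigma^{1/2}V^{-1}\Sigma^{1/2}x\Big)\le e^{|x|^2/2},\qquad x\in\sR^d.
\]

Let $\mathcal Z$ be the $L_d$-centroid body of $W=\Sigma^{-1/2}(A-\mu)$, where $A\sim\nu_j$. By the definitions,
\[
\|v\|_{\nu_j,d}=\sup_{z\in\mathcal Z}\ip{\Sigma^{1/2}v}z=\sqrt{2/n_j}\,\sup_{z\in\mathcal Z}\ip\xi z .
\]
We have $\sup_{z\in\mathcal Z}|z|\le Cd$, by (F1) if $d\ge2$ and by Jensen's inequality if $d=1$. Apply (F3) conditionally on $\cF_{m_0}\vee\cU$, and then (F4). This gives the claimed bound with probability at least $1-3e^{-u}$. To conclude, replace $u$ by $u+\ln3\le3u$ and enlarge the constant.
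\end{proof}

\subsection{Regret analysis of Algorithm \ref{alg:seq}}

\begin{proof}[Proof of Theorem \ref{thm:sequential}]
Let $x_m=r(\theta_{m-1})/(d\varrho_m)$. By \eqref{eq:basic}, it suffices to show that $\sE[x_m]\le13$ for all $m$. All estimates lie in $\Theta$, so $r(\theta_m)\le4$. Hence $x_1\le4/\sqrt{\ln2}\le13$, and $x_{m+1}\le4\sqrt{m+1}$ for $m\ge1$.

The set $\Theta$ is the unit ball of the norm $\max_{a\in K}|\ip\cdot a|$, so $\cN(1/m)\le(1+2m)^d$. Apply Lemma \ref{lem:regression} with $u=\ln(m+1)$. For a universal constant $C_2$, the event
\[
E_m=\{Q_m(\theta_m)\le C_2d\ln(m+1)\}
\]
has probability at least $1-2/(m+1)$.

On $E_m$, at least $m/2$ indices $n\le m$ satisfy $q_n(\theta_m)\le2C_2d\ln(m+1)/m$. One of these indices also satisfies $x_n\le\frac2m\sum_{i=1}^mx_i$. A variance is at most the corresponding second moment, so for this $n$,
\[
\|\theta_m-\theta^\star\|_{\nu_n,1}\le\sqrt{q_n(\theta_m)}\le2\sqrt{\frac{C_2d\ln(m+2)}{m+1}}\le\frac{\varrho_{m+1}}{16e},
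\]
provided that $c_0\ge32e\sqrt{C_2}$. Theorem \ref{thm:contraction} is a deterministic statement, so it applies to this random index. We use it with $p=1$, $(\theta,\varrho)=(\theta_{n-1},\varrho_n)$ and $(\theta',\varrho')=(\theta_m,\varrho_{m+1})$. On $E_m$ it gives
\[
x_{m+1}\le\frac{x_n}4+\frac12\le\frac1{2m}\sum_{i=1}^mx_i+\frac12 .
\]
Using $x_{m+1}\le4\sqrt{m+1}$ outside $E_m$, we find
\[
\sE[x_{m+1}]\le\frac1{2m}\sum_{i=1}^m\sE[x_i]+\frac12+\frac8{\sqrt{m+1}}\le\frac12\max_{i\le m}\sE[x_i]+\frac{13}2 .
\]
By induction, $\sE[x_m]\le13$ for all $m$. The regret bound follows from $\sum_{m\le N}m^{-1/2}\le2\sqrt N$.
\end{proof}

\subsection{Regret analysis of Algorithm \ref{alg:batch}}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Since $\delta\le1/2$, we have $\ln(2n/\delta)\ge1$ for $n\ge1$. Thus $\ell\ge1$, and $n\mapsto\ell(n)/\sqrt n$ is nonincreasing. It follows that $n_j^{-1/2}\le\varrho_{j+1}\le\varrho_j$. By construction $\osc(\theta_j)\le3$, so
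\begin{equation}\label{eq:apriori}
r(\theta_j)\le5\qquad\text{and}\qquad\max_K\Delta_{\theta_j}\le4 .
\end{equation}
Let $x_j=r(\theta_{j-1})/(d\varrho_j)$. Then $x_1\le5$, because $\varrho_1\ge1$. We bound $x_{j+1}$ in two cases.

\emph{Case 1: $d\varrho_{j+1}>1$.} Then $x_{j+1}\le5$ by \eqref{eq:apriori}. Let $E_j$ be the whole probability space.

\emph{Case 2: $d\varrho_{j+1}\le1$.} Put $u_j=2\ln(2n_j/\delta)$. By \eqref{eq:schedule},
\[
n_j\ge c_0^2d^2\ln(2n_j/\delta)\ge c_0^2(d+u_j)/3 .
\]
Choose $c_0\ge\max(1,\sqrt{3C_1},16\sqrt2\,eC_1)$. By Proposition \ref{prop:batch}, the event
\[
E_j=\Big\{\|\hat\theta_j-\theta^\star\|_{\nu_j,d}\le\frac{d\varrho_{j+1}}{16e}\Big\}
\]
has probability at least $1-\delta^2/(4n_j^2)$. On $E_j$, condition \eqref{eq:accuracy} holds with $p=d$, $(\theta,\varrho)=(\theta_{j-1},\varrho_j)$ and $(\theta',\varrho')=(\hat\theta_j,\varrho_{j+1})$. The first inequality in \eqref{eq:extrapolation} and \eqref{eq:apriori} give
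\[
\osc(\hat\theta_j-\theta^\star)\le2\cdot\frac{\varrho_{j+1}}{16\varrho_j}\,(2d\varrho_j+4)\le\frac{d\varrho_{j+1}}4+\frac12\le1 .
\]
Thus $\osc(\hat\theta_j)\le3$ and $\theta_j=\hat\theta_j$. Theorem \ref{thm:contraction} now yields
\begin{equation}\label{eq:recursion}
x_{j+1}\le\frac{x_j}4+\frac12\qquad\text{on }E_j .
\end{equation}
Outside $E_j$ we have $x_{j+1}\le5\sqrt{n_j}$. Therefore
\begin{equation}\label{eq:recursion-mean}
\sE[x_{j+1}]\le\frac{\sE[x_j]}4+\frac12+\frac{5\delta^2}{4n_j^{3/2}}\le\frac{\sE[x_j]}4+1 .
\end{equation}

By Case 1, \eqref{eq:recursion-mean} and induction, $\sE[x_j]\le5$ for all $j$. Item (1) follows from \eqref{eq:basic}.

By Case 1, \eqref{eq:recursion} and induction, $x_j\le5$ for all $j$ on the event $\bigcap_jE_j$. The $n_j$ are distinct, so this event fails with probability at most $\sum_{n\ge1}\delta^2/(4n^2)\le\delta/2$. Next apply Lemma \ref{lem:cost} in round $m$, conditionally on the past, with $u=2\ln(2m/\delta)$. Outside a further event of probability at most $\delta/2$,
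\[
\Delta_{\theta_{j(m)-1}}(A_m)\le2\varrho_{j(m)}\big(d+2\ln(2m/\delta)\big)\qquad\text{for all }m .
\]
Item (2) follows from $\Delta^\star\le2\Delta_{\theta_{j-1}}+x_jd\varrho_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:batch}]
If $n_j=2^j$, then $m/4\le n_{j(m)-1}\le m$. Hence $\varrho_{j(m)}\le2c_0\ell(m)/\sqrt m$, and Item (1) follows from Theorem \ref{thm:batch}.

For Item (2), we have $N^{2^{-J}}\le2$, so $n_J\ge N$. For $1\le j<J$ we have $N^{2^{-j}}>2$. This gives $n_j\le N$ and
\[
2N^{1-2^{-j-1}}-2N^{1-2^{-j}}\ge4(\sqrt2-1)>1 ,
\]
so the batch lengths increase strictly. Moreover, $n_j\le3N^{1-2^{-j}}$ and $n_{j-1}\ge N^{1-2^{1-j}}$ for $1\le j\le J$. Hence $n_j\varrho_j\le3c_0\ell(N)\sqrt N$. It remains to sum the bounds of Theorem \ref{thm:batch} over the first $N$ rounds.
\end{proof}

\subsection{Regret analysis with random contexts}

\begin{proof}[Proof of Theorem \ref{thm:context}]
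Let $X\sim D$ be independent of the entire run. Let $r_m$ be the decision error of $g_m(X)$ in the context $X$, so that $r_m\le4$. Since $X_m$ is independent of $g_{m-1}$, \eqref{eq:basic} gives
\begin{equation}\label{eq:context-regret}
\sE[\Reg(N)]\le\sum_{m=1}^N\big(2d\varrho_m+\sE[r_{m-1}]\big).
\end{equation}
For integers $j\ge0$ with $2^j\le N$, put
\[
\tau_j=2^{-j}\sqrt{\Lambda N},\qquad P_j=\max_{2^j\le m\le N}\sP(r_m>4d\tau_j).
\]
Since $\tau_0\ge1$, we have $P_0=0$.

Let $j\ge1$ and $2^{j-1}<n\le2^j\le m\le N$, so that $\tau_j\le\varrho_n$. Suppose that
\[
r_{n-1}\le4d\tau_{j-1}\qquad\text{and}\qquad\|g_m(X)-g^\star(X)\|_{\nu_n(X),1}\le\frac{\tau_j}{16e}.
\]
Then $r_{n-1}/(d\varrho_n)\le8$, and Theorem \ref{thm:contraction} gives $r_m/(d\tau_j)\le5/2\le4$. The first condition fails with probability at most $P_{j-1}$, because $n-1\ge2^{j-1}$. By Markov's inequality, the second fails with probability at most $(16e)^2\sE[q_n(g_m)]/\tau_j^2$.

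Lemma \ref{lem:regression} gives $\sE[Q_m(g_m)]\le84\Lambda$. Averaging over the $2^{j-1}$ values of $n$, we obtain
\[
P_j\le P_{j-1}+\frac{C\Lambda}{2^j\tau_j^2}=P_{j-1}+\frac{C2^j}N .
\]
Hence $P_j\le C2^j/N$.

Now let $m\le N$ with $2^k\le m<2^{k+1}$. If $r_m>4d\tau_k$, then the least $j$ with $r_m>4d\tau_j$ satisfies $j\ge1$ and $r_m\le4d\tau_{j-1}$. Therefore
\[
\sE[r_m]\le4d\tau_k+\sum_{j=1}^k4d\tau_{j-1}P_j\le Cd\sqrt{\Lambda N}\Big(\frac1m+\frac{\ln N}N\Big).
\]
Substituting this bound and $r_0\le4$ into \eqref{eq:context-regret} proves the theorem.
\end{proof}

\subsection{Lower bounds for the cooling schedule}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $t_m=\varrho_m\wedge1$.

\emph{Item (1).} The density of $\nu_m$ is monotone. Since $|\theta_{m-1}|\le1$, it stays within a factor $e$ of its maximum on an interval of length $t_m$. It is thus bounded by $e/t_m$, and $\sP(A_m>t_m/(2e))\ge1/2$. As $\Delta^\star(a)=a$, the claim follows.

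\emph{A lock-in estimate.} We adapt the argument of \cite[Theorem 1]{CGLN17}. Consider the model of Item (3) with $\theta^\star=-1$. The choice $\alpha=1$ gives the model without contexts. We claim that for each $h>0$ there is $c(h)>0$ such that
\begin{equation}\label{eq:lockin}
\alpha\sum_{m=1}^Nt_m^2\le h\quad\text{and}\quad\alpha N\ge16(1+4h)\qquad\Longrightarrow\qquad\sE[\Reg(N)]\ge c(h)\,\alpha N .
\end{equation}

Let $T$ be the first round with context $1$. Put $V_m=\sum_{n\le m}X_nA_n^2$ and $M_m=\sum_{n\le m}X_nA_n\eps_n$. For $m\ge T$, the estimate $\theta_m$ is the projection of $-1+M_m/V_m$ onto $[-1,1]$. In particular, $\theta_m=1$ whenever $M_m\ge2V_m$. Let
\[
b=2(1+16h)+4\sqrt h,\qquad E=\{A_T\ge1/2,\ \eps_T\ge2b\}.
\]
Since $A_T$ is uniform, $\sP(E)$ is positive and depends only on $h$. On $E$ we have $M_T\ge b$ and $V_T\le1$.

Let $\tilde A_m$ be the action that the seed $U_m$ produces under $\nu^1_{\varrho_m}$. It is an exponential variable with mean $\varrho_m$, conditioned to be at most $1$, so $\sE[\tilde A_m^2]\le2t_m^2$. Let $F$ be the event on which
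\[
\sum_{T<m\le N}X_m\tilde A_m^2\le16h,\qquad\max_{k\le N}\Big|\sum_{T<m\le k}X_m\tilde A_m\eps_m\Big|\le4\sqrt h,\qquad\sum_{m\le N}X_m\ge\frac{\alpha N}2 .
\]
By the inequalities of Markov, Doob and Chebyshev, these three conditions fail with probabilities at most $1/8$, $1/8$ and $1/4$. Thus $\sP(F)\ge1/2$. The event $E$ depends only on $(U_T,\eps_T)$. This pair is independent of the contexts and of the later seeds and noises, so $E$ and $F$ are independent.

On $E\cap F$ we have $T\le N$, and we show by induction that $\theta_m=1$ for $T\le m\le N$. If this holds for all indices in $[T,m)$, then $A_n=\tilde A_n$ for all $n\in(T,m]$ with $X_n=1$. Hence $M_m\ge b-4\sqrt h=2(1+16h)\ge2V_m$, and $\theta_m=1$. Since $1-a\ge(1-a^2)/2$, on $E\cap F$ we get
\[
\Reg(N)\ge\sum_{T<m\le N}X_m(1-\tilde A_m)\ge\frac12\Big(\frac{\alpha N}2-1-16h\Big)\ge\frac{\alpha N}8 .
\]
This proves \eqref{eq:lockin} with $c(h)=\sP(E)/16$.

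\emph{Item (2).} Apply \eqref{eq:lockin} with $\alpha=1$ and $h=\sum_m\varrho_m^2$.

\emph{Item (3).} Suppose that $\sup_{\alpha,\theta^\star}\sE[\Reg(N)]=o(N^{2/3})$. By Item (1) and monotonicity, $Nt_N\le\sum_{m\le N}t_m=o(N^{2/3})$. Hence $t_N=o(N^{-1/3})$ and $\sum_{m\le N}t_m^2=o(N^{1/3})$. For large $N$, \eqref{eq:lockin} applies with $\alpha=N^{-1/3}$ and $h=1$. It gives an instance with expected regret at least $c(1)N^{2/3}$, which is a contradiction.
\end{proof}

\appendix
\section{Proof of a technical lemma}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:regression}]
For $g\in\cG$, let $h_n(g)=\ip{g(X_n)-g^\star(X_n)}{A_n}\in[-2,2]$. The squared loss of $g$ minus that of $g^\star$ equals
\[
L_m(g)=\sum_{n=1}^m\big(h_n(g)^2-2h_n(g)\eps_n\big),
\]
so $L_m(g_m)\le0$. Fix $g$ and write $h_n=h_n(g)$. By the noise assumption and the inequality $e^{-y}\le1-y/2$ on $[0,1]$,
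\[
\sE\big[e^{-(h_n^2-2h_n\eps_n)/4}\mid\cF_{n-1}\big]\le\sE\big[e^{-h_n^2/8}\mid\cF_{n-1}\big]\le1-\frac{q_n(g)}{16}\le e^{-q_n(g)/16}.
\]
Hence $\sE[\exp(Q_m(g)/16-L_m(g)/4)]\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$, every point $g$ of a minimal $(1/m)$-net satisfies
\[
Q_m(g)\le4L_m(g)+16\big(\ln\cN(1/m)+u\big).
\]

Let $\bar\eps=\frac1m\sum_{n\le m}|\eps_n|$. By convexity, $\sE[e^{\bar\eps}]\le\max_n\sE[e^{|\eps_n|}]\le2e^{1/2}\le e^2$. Thus $\bar\eps\le u+2$ with probability at least $1-e^{-u}$.

Let $g$ be a point of the net within distance $1/m$ of $g_m$. Then $Q_m(g_m)\le Q_m(g)+4$ and $L_m(g)\le L_m(g_m)+4+2\bar\eps$. On the intersection of the two events,
\[
Q_m(g_m)\le4+4\big(4+2(u+2)\big)+16\big(\ln\cN(1/m)+u\big)=36+16\ln\cN(1/m)+24u .
\]
Integrating this tail bound over $u$ gives the bound on the expectation.
\end{proof}

\begin{thebibliography}{99}\small

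\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, NeurIPS, 2011.

\bibitem{AJP25} M.~Abeille, D.~Janz and C.~Pike-Burke, \emph{When and why randomised exploration works (in linear bandits)}, ALT, 2025.

\bibitem{ADKLS12} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford and R.~Schapire, \emph{Contextual bandit learning with predictable rewards}, AISTATS, 2012.

\bibitem{AG13} S.~Agrawal and N.~Goyal, \emph{Thompson sampling for contextual bandits with linear payoffs}, ICML, 2013.

\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, American Mathematical Society, 2014.

\bibitem{BE15} S.~Bubeck and R.~Eldan, \emph{The entropic barrier: a simple and optimal universal self-concordant barrier}, COLT, 2015.

\bibitem{BLE17} S.~Bubeck, Y.~T.~Lee and R.~Eldan, \emph{Kernel-based methods for bandit convex optimization}, STOC, 2017.

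\bibitem{CGLN17} N.~Cesa-Bianchi, C.~Gentile, G.~Lugosi and G.~Neu, \emph{Boltzmann exploration done right}, NeurIPS, 2017.

\bibitem{DLB17} C.~Dann, T.~Lattimore and E.~Brunskill, \emph{Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning}, NeurIPS, 2017.

\bibitem{FR20} D.~J.~Foster and A.~Rakhlin, \emph{Beyond UCB: optimal and efficient contextual bandits with regression oracles}, ICML, 2020.

\bibitem{G27} A.~Gopalan, \emph{Efficient randomized sampling for linear bandits with optimal minimax regret}, preprint, arXiv:2612.40460.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{GKSW19} H.~Gupta, S.~T.~Kong, R.~Srikant and W.~Wang, \emph{Almost Boltzmann exploration}, preprint, arXiv:1901.08708.

\bibitem{HZAL18} T.~Haarnoja, A.~Zhou, P.~Abbeel and S.~Levine, \emph{Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor}, ICML, 2018.

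\bibitem{HYF23} O.~A.~Hanna, L.~F.~Yang and C.~Fragouli, \emph{Efficient batched algorithm for contextual linear bandits with large action space via soft elimination}, NeurIPS, 2023.

\bibitem{HK16} E.~Hazan and Z.~Karnin, \emph{Volumetric spanners: an efficient exploration basis for learning}, J. Mach. Learn. Res., 17 (2016).

\bibitem{IHSY20} S.~Ito, S.~Hirahara, T.~Soma and Y.~Yoshida, \emph{Tight first- and second-order regret bounds for adversarial linear bandits}, NeurIPS, 2020.

\bibitem{KV06} A.~T.~Kalai and S.~Vempala, \emph{Simulated annealing for convex optimization}, Math. Oper. Res., 31 (2006), pp.~253--266.

\bibitem{KJKJ20} J.~Katz-Samuels, L.~Jain, Z.~Karnin and K.~Jamieson, \emph{An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits}, NeurIPS, 2020.

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.

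\bibitem{LLWY24} J.~Liu, Y.~Li, R.~Wang and L.~F.~Yang, \emph{Uniform last-iterate guarantee for bandits and reinforcement learning}, NeurIPS, 2024.

\bibitem{LV06} L.~Lov\'asz and S.~Vempala, \emph{Fast algorithms for logconcave functions: sampling, rounding, integration and optimization}, FOCS, 2006.

\bibitem{M15} E.~Milman, \emph{On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies}, Int. Math. Res. Not. IMRN, (2015), pp.~3408--3423. Numbering follows arXiv:1402.0209.

\bibitem{O16} R.~I.~Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields, 166 (2016), pp.~1175--1194.

\bibitem{OB26} W.~Overman and M.~Bayati, \emph{Annealed softmax greedy in many-armed Bayesian bandits}, preprint, arXiv:2605.31034.

\bibitem{SX22} D.~Simchi-Levi and Y.~Xu, \emph{Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability}, Math. Oper. Res., 47 (2022), pp.~1904--1931.

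\bibitem{SB18} R.~S.~Sutton and A.~G.~Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed., MIT Press, 2018.

\bibitem{STZ24} L.~Szpruch, T.~Treetanthiploet and Y.~Zhang, \emph{Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning}, SIAM J. Control Optim., 62 (2024), pp.~135--166.

\bibitem{V18} R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.

\bibitem{WZZ20} H.~Wang, T.~Zariphopoulou and X.~Y.~Zhou, \emph{Reinforcement learning in continuous time and space: a stochastic control approach}, J. Mach. Learn. Res., 21 (2020).

\bibitem{ZFLM22} Y.~Zhu, D.~J.~Foster, J.~Langford and P.~Mineiro, \emph{Contextual bandits with large action spaces: made practical}, ICML, 2022.

\end{thebibliography}

\end{document}
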